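# HOW FAR TO LOOK AHEAD: A SQUARE-ROOT LAW FOR CUE SELECTION IN MULTI-TOKEN PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-token prediction (MTP) can steer attention toward a *full cue*, which predicts several future tokens, and away from a *near cue*, which predicts only the next one. When the readouts are supplied in advance and frozen, two prediction heads are known to suffice. We determine how many heads are needed when attention and readouts are learned together. For a one-layer model on balanced data with $K$ full cues per near cue, we find the exact limit of the non-convex gradient flow from zero readouts. With softmax attention, the near cue's share of the next-token margin vanishes if and only if the number of heads exceeds an explicit threshold asymptotic to $\frac{3\sqrt3}{16}\sqrt K$. With linear attention, the threshold is $K^2$. Below the softmax threshold, the attention map is misleading. For fixed $H\ge2$ heads and large $K$, the full cue receives all but $\Theta(K^{-1/3})$ of the attention, yet supplies only a $\Theta(K^{-1/3})$ share of the margin. The model then misclassifies recombined contexts at every training time. Pretraining the readouts lowers the sufficient number of heads to $O(\sqrt{\log K})$, even if they are never frozen.

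## 1 INTRODUCTION

Training a language model to predict several future tokens can improve its next-token predictions, even when the extra heads are dropped at inference (Gloeckle et al., 2024; DeepSeek-AI, 2025). Anonymous (2027) explains one source of this gain through cue selection. A prefix may contain several tokens that predict the next token, of which only one also predicts what follows. In their linear-attention model, a second head confines the leading score growth to that token, however frequent its competitors are.

That analysis obtains the readouts from a separate training stage and then freezes them, so every cue's readout has the same strength. In end-to-end training, a frequent cue accumulates more gradient and can develop a much larger readout. It may then control the prediction while receiving little attention. Attention alone no longer identifies the cue in use, and one extra head need not be enough. We therefore ask:

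> *When the readouts are learned too, how many future tokens must a model predict before it stops relying on a frequent near cue?*

We answer this question for data in which each prefix pairs a full cue with a near cue, and near cues are $K$ times as frequent. The model has $H$ prediction heads, and all parameters follow gradient flow.

**Our contributions.**

• *An exact critical horizon.* With softmax attention, the near cue is eliminated exactly when $H>H_\star(K)$, where $H_\star(K)\sim\frac{3\sqrt3}{16}\sqrt K$ has a closed form. Otherwise it keeps more than a quarter of the next-token margin. The threshold does not depend on the output vocabulary size, the attention learning rate, or down-weighting of the auxiliary losses.

• *A separation between attention and prediction.* For every $H\ge2$, more than four fifths of the limiting attention lies on the full cue. Nevertheless, when $\sqrt K\ge4H-3$, the prediction follows the near cue whenever the two cues disagree.

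• *The roles of normalization and pretraining.* Linear attention needs $K^2$ heads to eliminate the near cue. With softmax attention and pretrained readouts of fixed strength, $O(\sqrt{\log K})$ heads suffice.

• *Robustness.* The softmax limits are stable when frequent uninformative cues are added. Under a further condition on the targets, they are also stable under perturbations that break the symmetry of the problem.

Appendix A discusses earlier work.

## 2 Problem Setup

*Notation.* Outputs lie in $[V]=\{1,\dots,V\}$, with $V\ge2$. Let $b_y=e_y-\frac1V\mathbf 1$ and $\kappa=\|b_y\|^2=1-1/V$. The number of auxiliary heads is $n=H-1$.

### 2.1 Model and Prediction Targets

We use the composite parameterization of Anonymous (2027), extended to $H$ heads. All prefixes end in the same query $q$. An input token $x$ has a score $s_x=e_x^\top W_{kq}e_q$ and readouts $w_x^{(h)}=W_{uv}^{(h)}e_x\in\mathbb R^V$. Head $h$ predicts the $h$-th future token by

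$$p_h=\operatorname{softmax}\Big(\sum_x a_xw_x^{(h)}\Big).$$

*Softmax attention* uses $a_x=e^{s_x}/\sum_{x'}e^{s_{x'}}$, and *linear attention* uses $a_x=s_x$.

We depart from that paper in two ways. The input and output alphabets are separate. Also, until Section 6, the sums run over the tokens preceding the query.

### 2.2 Contextual Roles and Data Assumptions

A *full cue* $f$ has associated outputs $y_1(f),\dots,y_H(f)$. A *near cue* $c$ has only a first associated output $y_1(c)$. The model must learn these associations from the prefixes.

**Assumption 1.** The finite training set has the following properties.

- *Paired cues.* Sample $i$ has prefix $(f_i,c_i,q)$ and targets $y_i^{(h)}=y_h(f_i)$, and $y_1(c_i)=y_1(f_i)$.
- *Regular sharing.* Each full cue occurs in $\nu$ samples and each near cue in $K\nu$ samples, where $K>1$.
- *Balanced continuations.* For each near cue $c$ and each $h\ge2$, the targets $y_i^{(h)}$ of the samples containing $c$ are equidistributed over $[V]$.

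Thus $K$ is the number of full cues divided by the number of near cues. The overlap pattern is otherwise arbitrary. Balance says that a near cue carries no information about any single later token.

## 3 Joint MTP Training and Dynamics

### 3.1 Joint Training

Let $\ell_{i,h}$ be the cross-entropy of head $h$ on sample $i$. For an auxiliary weight $\lambda\in(0,1]$ and an attention learning rate $\eta>0$, we train by

$$\mathcal L=\frac1\nu\sum_i\Big(\ell_{i,1}+\lambda\sum_{h=2}^H\ell_{i,h}\Big),\qquad \dot w=-\nabla_w\mathcal L,\qquad \dot s=-\eta\nabla_s\mathcal L.$$

Unless stated otherwise, attention is softmax, readouts start at zero, and scores start at one.

### 3.2 Learned Readout Structure

Put $\psi(x)=V/(e^x+V-1)$ and $C=\eta\kappa(K+1)$.

**Lemma 3.1** (Reduced dynamics)**.** *At all times, the full cues share one score and the near cues share another. There are scalars $u,v,g$ such that, for $h\ge2$,*

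$$w_f^{(1)}=v\,b_{y_1(f)},\quad w_f^{(h)}=u\,b_{y_h(f)},\quad w_c^{(1)}=g\,b_{y_1(c)},\quad w_c^{(h)}=0. \tag{1}$$

*Let $a$ be the attention on the near cue and $\rho=a/(1-a)$. The first head has margin $M=(1-a)v+ag$, the other heads have margin $m=(1-a)u$, and*

$$\begin{gathered}\dot v=(1-a)\psi(M),\qquad \dot u=\lambda(1-a)\psi(m),\qquad \dot g=K\rho\,\dot v,\\ \tfrac{d}{dt}\log\rho=Ca\big[(g-v)\dot v-nu\dot u\big].\end{gathered} \tag{2}$$

**Definition 3.2** (Reliance)**.** The *reliance* $S=a_cg/(a_fv)$ is the near cue's contribution to the next-token margin divided by the full cue's contribution. For softmax attention, $S=\rho g/v$. The near cue is *eliminated* if $S(t)\to0$.

### 3.3 The Critical Horizon

Define

$$F(S)=\sqrt{KS}-1-n(1+S)^2,\qquad H_\star(K)=1+\frac{3\big(\sqrt{3K+4}-2\big)^2}{16\big(\sqrt{3K+4}-1\big)}.$$

**Theorem 3.3** (Square-root law)**.** *Let Assumption 1 hold and $H\ge2$. For all $V\ge2$, $\eta>0$ and $\lambda\in(0,1]$, the loss tends to zero, and:*

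*(a) If $H>H_\star(K)$, then $S(t)\to0$ and $a(t)\sim2/(CH\log^2t)$.*

*(b) If $H\le H_\star(K)$, then $F$ has a largest zero $S_\star$, and $S(t)>S_\star>1/3$ for every $t>0$. Moreover,*

$$S(t)\to S_\star,\qquad \rho(t)\to\rho_\star=\sqrt{S_\star/K}<\frac1{4n}.$$

*Proof sketch.* *Step 1: Bound the reliance from above.* Equation (2) has two exact integrals that do not involve $\psi$. They show that a positive $\limsup S$ must satisfy $F\ge0$. *Step 2: Bound it from below.* We prove that $M>m$ and $S>S_\star$ hold together at all times. The difficulty is that attention can lag behind the readouts and overshoot. At a first violation, the sign of the derivative of $M-m$ bounds this lag, independently of the learning rate, and the bound contradicts one of the integrals. Appendix C gives the full proof.

**Remark 3.4** (Origin of the square root)**.** For fixed $\rho$, the smallest squared norm of readouts of the form (1) with unit margins is proportional to

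$$N(\rho)=(1+\rho)^2\Big(n+\frac1{1+K\rho^2}\Big),\qquad N'(\rho)=-\frac{2(1+\rho)F(K\rho^2)}{(1+K\rho^2)^2}.$$

Giving the near cue attention of order $K^{-1/2}$ saves a constant fraction of the first head's cost. It raises each other head's cost by order $K^{-1/2}$. About $\sqrt K$ heads are therefore needed to cancel the saving.

The point $\rho=0$ is always a local minimum, so local optimality does not determine the limit. Theorem 3.3 shows that the flow selects an interior stationary point whenever one exists.

**Remark 3.5** (Attention versus reliance)**.** For fixed $H\ge2$ and $K\to\infty$,

$$\lim_{t\to\infty}a\sim(nK)^{-1/3},\qquad \frac1{1+S_\star}\sim(n^2/K)^{1/3}.$$

The full cue receives almost all the attention and supplies almost none of the next-token margin.

**Remark 3.6** (A frequency filter)**.** Groups of samples with disjoint cues share no parameters, so the theorem applies to each group with its own $K$. Among integer values, two heads eliminate exactly the near cues with $K\le21$, and four heads those with $K\le118$.

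## 4 Comparison with Other Training Protocols

We now change one ingredient at a time: the auxiliary heads, the attention normalization, and the initialization. The proofs are in Appendix D.

**Proposition 4.1** (Next-token prediction)**.** *If $H=1$, then $S(t)\ge K$ for all $t>0$, $a(t)\to1$, and $S(t)\to\infty$.*

A second head therefore always reverses the limiting attention pattern, even when it does not reverse the reliance.

**Theorem 4.2** (Quadratic law for linear attention)**.** *With linear attention, $H\ge2$ and $\lambda=1$,*

$$S(t)\longrightarrow\max\Big\{0,\ \sqrt{\tfrac{K^2-1}{H-1}}-1\Big\}.$$

*The near cue is eliminated if and only if $H\ge K^2$.*

Stage 1 of Anonymous (2027, Proposition 3.1) gives all readouts a common gap $G>0$. If a near cue's later targets are uniform, its later readouts remain zero. The corresponding *warm start* is (1) with $u=v=g=G$ and uniform attention.

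**Theorem 4.3** (Pretraining without freezing)**.** *Let $H\ge2$ and $\lambda=1$, and train all parameters of the softmax model from the warm start. The near cue is eliminated if*

$$n^2G^2>\frac{8K}{C}\Big(1+\log\big(1+\tfrac14CnG^2\big)\Big).$$

*For $\eta=1$, it suffices that $(H-1)G\ge c_0\sqrt{\log(K+1)}$, where $c_0$ is an absolute constant.*

In particular, two heads suffice once $G$ is a large multiple of $\sqrt{\log(K+1)}$. We prove only sufficiency here.

## 5 Prediction Consequences

A *recombined prefix* is $(f,c,q)$, where both cues occurred in training and $y_1(c)\ne y_1(f)$. Following Anonymous (2027), its correct next token is $y_1(f)$.

**Corollary 5.1** (Prediction under recombination)**.** *After joint training from zero readouts, the probability of the correct token on any recombined prefix has the following limit.*

| Attention | Limit is 1 if | Limit is 0 if |
|---|---|---|
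| Softmax ($H\ge1$) | $4H-3>\sqrt K$ | $4H-3<\sqrt K$ |
| Linear ($H\ge2$, $\lambda=1$) | $4H-3>K^2$ | $4H-3<K^2$ |

*With softmax attention and $4H-3\le\sqrt K$, the prediction is wrong at every $t>0$, so early stopping cannot help.*

**Example 5.2.** We enlarge the baker example of Anonymous (2027). Let $V=10$ and $\nu=1$. The near cue `flour` accompanies 50 full cues whose next token is `bake`, one of which is `baker`. The near cue `keyboards` accompanies 50 full cues whose next token is `play`. Here $H_\star(50)\approx2.78$, and $S_\star=2$ when $H=2$. On the prefix `baker keyboards will`, the limits are:

| Heads | Attention on `baker` | Reliance | Prediction |
|---|---|---|---|
| 1 | $0$ | $\infty$ | `play` |
| 2 | $5/6$ | $2$ | `play` |
| 3 | $1$ | $0$ | `bake` |

With linear attention, the limiting prediction is correct only from $H=626$ onward.

## 6 Robustness

The reduction in Lemma 3.1 uses symmetry, and the prefixes so far contain only two cues. We next relax each restriction. The *state* consists of the normalized readouts $w/\|w\|$ and the attention weights on the training prefixes. The proof of Theorem 3.3 shows that it converges to a limit $P_\star$.

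**Theorem 6.1** (Stability of the limit)**.** *Let $H\ge2$ and $H\ne H_\star(K)$. For every $\varepsilon>0$ there is a time $T$ such that, under either modification below, the state stays within $\varepsilon$ of $P_\star$ for all $t\ge T$.*

*(i) Uninformative cues. Each attention support contains $J$ further tokens, possibly including the query, with the standard initialization. Each occurs in $K'\nu$ samples, whose targets are equidistributed at every horizon. The number $K'$ exceeds a constant depending on $K,H,V,\eta,\lambda,J,\varepsilon$. These tokens have zero attention and zero readout in $P_\star$.*

*(ii) Broken symmetry. The initial parameters and the weights of the individual losses $\ell_{i,h}$ are perturbed arbitrarily within a small enough neighborhood. Here we assume $V\ge10$. We also assume that, for each near cue and distinct $h,h'\ge2$, the pairs $(y_i^{(h)},y_i^{(h')})$ are equidistributed over $[V]^2$.*

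*In both cases, if $4H-3<\sqrt K$ and $\varepsilon$ is small, every recombined prefix is misclassified for all $t\ge T$.*

The pairwise condition is vacuous for $H=2$. Thus the failure in Example 5.2 occurs from every sufficiently small random initialization. Appendix F gives the proof.

## 7 Conclusion

When readouts are learned, the horizon needed to eliminate a near cue grows with that cue's frequency. It scales as $\sqrt K$ for softmax attention and equals $K^2$ for linear attention. A shorter horizon can correct the attention map without correcting the prediction, so attention maps alone are insufficient evidence of cue selection. The exact thresholds rely on regular, balanced data. We have not determined them for several near cues per prefix, or for near cues that partly predict later tokens.

# A Related Work

**Multi-token prediction.** The closest work is Anonymous (2027), from which we take the model, the cue roles and the recombination test. It follows the two-stage protocol of Huang et al. (2024). It allows less regular data than we do, but its frozen readouts make training convex and remove the dependence on $K$. Other analyses concern transitive relations (Zhong et al., 2025), gradient coupling (Zhong et al., 2026) and reverse reasoning with fixed output maps (Huang et al., 2026). We know of no earlier threshold on the number of heads for cue selection.

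**Joint training of attention and readouts.** Tarzanagh et al. (2023) and Vasudeva et al. (2024) give conditions under which attention saturates on selected tokens. Varre et al. (2026) prove a one-hot limit for joint gradient flow with a single logistic target. Theorem 3.3(b) instead gives a non-saturated limit at vanishing loss. Vashisht & Ramaswamy (2026) use symmetry to reduce joint training to two scalars, and Lemma 3.1 is a reduction of the same kind.

Tian et al. (2023) identify a bias toward frequently co-occurring tokens. The square-root advantage of a shared token over sample-specific tokens also underlies the signal-to-noise threshold of Magen et al. (2024), who study two gradient steps and max-margin interpolators for one task. Our threshold comes from the conflict between this advantage and the other heads.

**Attention weights and implicit bias.** Attention weights can be poor explanations (Jain & Wallace, 2019), partly because they ignore value norms (Kobayashi et al., 2020). Remark 3.5 derives such a mismatch from training and quantifies it. Theorem 4.2 reflects the known sparsity bias of product parameterizations (Gunasekar et al., 2018), and its proof uses standard balance laws (Du et al., 2018). Theorem 4.3 parallels the benefit of training the head before fine-tuning (Kumar et al., 2022). Lemma F.1 adapts the margin argument of Lyu & Li (2020).

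# B Shared Gradient Identities

*Proof of Lemma 3.1.* Direct calculation gives $e_y-\operatorname{softmax}(xb_y)=\psi(x)b_y$. At parameters of the form (1), the residuals are therefore $\psi(M)b_{y_i^{(1)}}$ and $\psi(m)b_{y_i^{(h)}}$. Summing over the $\nu$ occurrences of a full cue and the $K\nu$ occurrences of a near cue gives the equations for $v,u,g$. Balance and $\sum_yb_y=0$ give $\dot w_c^{(h)}=0$ for $h\ge2$.

For the scores,

$$\dot s_c=-K\dot s_f=\eta\kappa K\,a(1-a)\big[\psi(M)(g-v)-n\lambda\psi(m)u\big].$$

Since $\log\rho=s_c-s_f$, this proves (2). The vector field is tangent to the stated subspace, so uniqueness of solutions keeps the flow in it. Margins are nonnegative, so $\psi\le1$ and the solution exists for all time. □

Since $v$ is strictly increasing, we may integrate along the trajectory with respect to $v$. Let $\Psi(\rho)=1/\rho-1-\log\rho$. It has the sign of $1-\rho$, and $d\Psi/d\log\rho=-1/a$. From zero readouts, (2) gives

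$$g^2=2K\int_0^vS\,v'\,dv', \tag{3}$$

$$nu^2=2\int_0^v(g-v')\,dv'+\frac2C\Psi(\rho). \tag{4}$$

Also, $a\le\rho$ gives $d\log\rho\le C\rho g\,dv=Cg\,dg/K$. Hence

$$\log\rho\le Cg^2/(2K). \tag{5}$$

# C Proofs for Joint MTP Training

Throughout this appendix $n\ge1$. Write

$$X=\frac uv,\quad Y=\frac gv,\quad R=\frac{\dot u}{\dot v}=\frac{\lambda\psi(m)}{\psi(M)},\quad E=v+\rho g-u=\frac{M-m}{1-a}.$$

Then

$$S=\rho Y=X-1+E/v, \tag{6}$$

$$\dot E=\dot v\,\big[1+K\rho^2-R+Ca\rho g\,(g-v-nuR)\big]. \tag{7}$$

Since $e^m+V-1\le Ve^m$, we also have

$$R\ge\lambda e^{M-m}/V. \tag{8}$$

### C.1 Upper Bound on Reliance

**Lemma C.1.** *We have $u\ge\lambda v$, and $u\le g$ whenever $\rho\ge1$. Both $\rho$ and $E$ are bounded above, and $v\to\infty$.*

*Proof.* If $u<\lambda v$, then $M\ge m$ and $\dot u\ge\lambda\dot v$. Hence $u\ge\lambda v$ always. If $\rho\ge1$, then (4) and the monotonicity of $g$ give $nu^2\le2gv-v^2\le g^2$.

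When $\rho\ge2$, it follows that $M-m\ge\frac23g-\frac13u\ge g/3$. Choose $g_0\ge g(1)$ such that $\lambda u(1)e^{x/3}>Vx$ for all $x\ge g_0$. By (2) and (8), $\rho$ decreases whenever $\rho\ge2$ and $g\ge g_0$. While $g\le g_0$, it is bounded by (5). Thus $\rho\le\bar\rho$ for some constant $\bar\rho$, and $g\le K\bar\rho v$.

It follows that $\dot v\ge\psi((1+K\bar\rho)v)/(1+\bar\rho)$, so $v\to\infty$.

Finally, $M-m\ge E/(1+\bar\rho)$ when $E\ge0$. By (8), once $E$ exceeds a fixed constant we have $R>\max\{1+K\bar\rho^2,\ K\bar\rho/\lambda\}$. Then $nuR\ge g$, and (7) gives $\dot E<0$. □

**Lemma C.2.** *Let $\bar S=\limsup_{t\to\infty}S(t)$. Either $\bar S=0$ or $F(\bar S)\ge0$.*

*Proof.* We have $\bar S\le K\bar\rho^2<\infty$, and (3) gives $\limsup Y\le\sqrt{K\bar S}$. Suppose $\bar S>0$, and take times tending to infinity along which $S\to\bar S$. Along these times $\rho=S/Y$ is bounded below, so $\Psi(\rho)/v^2\to0$. Dividing (4) by $v^2$ gives $nX^2\le\sqrt{K\bar S}-1+o(1)$. By (6) and Lemma C.1, $X\ge1+\bar S-o(1)$. Hence $F(\bar S)\ge0$. □

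### C.2 Lower Bound on Reliance

Suppose $F$ has a zero, and let $S_\star$ be the largest one. Put

$$X_\star=1+S_\star,\qquad Y_\star=\sqrt{KS_\star}=1+nX_\star^2.$$

The inequality $F'(S_\star)\le0$ reads

$$Y_\star\le4nS_\star X_\star. \tag{9}$$

Hence $X_\star<4S_\star$, so $S_\star>1/3$ and $X_\star^2>16/9$. Also,

$$\rho_\star=\frac{S_\star}{Y_\star}<\frac{S_\star}{n(1+S_\star)^2}\le\frac1{4n}.$$

**Lemma C.3.** *For every $t>0$, we have $E>0$ and $S>S_\star$.*

*Proof.* As $t\downarrow0$, we have $E/v\to1+K-\lambda>0$ and $S\to K>K\rho_\star^2=S_\star$. Suppose that one of the two inequalities first fails at $t_1>0$. By (3), $Y>Y_\star$ on $(0,t_1]$. All quantities below are evaluated at $t_1$.

*Step 1: The failure must be $E=0$.* If $S=S_\star$, then $\rho=S/Y<\rho_\star<1$. If $E=0$ and $\rho\ge1$, then $u>g$, contrary to Lemma C.1. So $\rho<1$ in either case, and $\Psi(\rho)>0$. Equation (4) gives $nX^2>Y_\star-1=nX_\star^2$. By (6), $S\ge X-1>S_\star$. Therefore $E=0$, $\dot E\le0$, $R=\lambda$ and $\rho=(X-1)/Y$.

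*Step 2: Use the sign of $\dot E$.* Put $D=nX+1-Y$. Since $\lambda\le1$, equation (7) gives $K\rho^2\le Ca\rho\,gvD$. Thus $D>0$, and $a\le\rho$ yields

$$\frac1{Cv^2}\le\frac{YD}K.$$

Moreover, $D>0$ gives $nX>Y_\star-1$, so $X>X_\star^2>16/9$.

*Step 3: Bound the last term of (4).* Let $\theta=1+1/(nX_\star^2)\le25/16$. We have $Y+D=nX+1\le\theta nX$, so the AM–GM inequality gives $Y^2D\le\frac4{27}(\theta nX)^3$. Also,

$$K=\frac{Y_\star^2}{S_\star}=\theta^2n^2\frac{X_\star^4}{X_\star-1}\ge\frac{256}{27}\theta^2n^2.$$

Using $\Psi(\rho)\le3/(2\rho)$ and $X/(X-1)\le16/7$, we obtain

$$\frac{2\Psi(\rho)}{Cv^2}\le\frac{3Y^2D}{K(X-1)}\le\frac{3\theta}{64}\cdot\frac X{X-1}\,nX^2\le\frac{75}{448}\,nX^2<\frac15nX^2. \tag{10}$$

*Step 4: Bound the integral in (4).* For $v'\le v$, equation (3) gives $g(v')^2\le g(v)^2-Y_\star^2(v^2-v'^2)$. By the Cauchy–Schwarz inequality,

$$\frac2{v^2}\int_0^v(g-v')\,dv'\le2\sqrt{Y^2-\tfrac23Y_\star^2}-1\le\frac45nX^2. \tag{11}$$

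To check the last inequality, use $Y\le nX+1$ and $Y_\star\ge1+16n/9$:

$$\begin{aligned}&\Big(\tfrac12+\tfrac25nX^2\Big)^2-Y^2+\tfrac23Y_\star^2\\&\quad\ge n^2\Big(\tfrac4{25}X^4-X^2+\tfrac{512}{243}\Big)+n\Big(\tfrac25X^2-2X+\tfrac{64}{27}\Big)-\tfrac1{12}.\end{aligned}$$

The first bracket is at least $\frac{512}{243}-\frac{25}{16}>\frac12$. The second is at least $\frac{64}{27}-\frac52>-\frac17$. The right side is therefore positive for $n\ge1$.

Substituting (10) and (11) into (4) gives $nX^2<nX^2$, a contradiction. □

### C.3 Proof of Theorem 3.3

The function $F$ has a zero exactly when

$$n\le\max_{r>0}\frac{Kr-1}{(1+Kr^2)^2}.$$

The maximizer solves $3Kr^2-4r-1=0$, so $r=1/(\sqrt{3K+4}-2)$. The maximum equals $H_\star(K)-1$. In both cases of the theorem, Lemma C.1 gives $M,m\to\infty$, so the loss tends to zero.

*(b)* Lemmas C.2 and C.3 give $S\to S_\star$. Equation (3) then gives $Y\to Y_\star$, so $\rho\to\rho_\star$. Since $E$ is bounded, $X\to X_\star$.

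*(a)* Lemma C.2 gives $S\to0$, and (3) gives $Y\to0$. By (4),

$$\frac{2\Psi(\rho)}{Cv^2}=nX^2+1+o(1).$$

Hence $\rho=O(v^{-2})$, and $g=K\int\rho\,dv$ is bounded.

The difference $u-v=\rho g-E$ is bounded below. It is also bounded above, because $u-v\ge\sup\rho g$ implies $E\le0$ and hence $R\le1$. Thus $X\to1$ and $1/\rho\sim CHv^2/2$.

Finally, $M=v+o(1)$, so $\dot v\sim Ve^{-v}$ and $v\sim\log t$. □

# D Proofs for the Other Training Protocols

*Proof of Proposition 4.1.* Here $n=0$. While $\rho>1/K$, the difference $g-v$ increases from zero, so $\rho$ is nondecreasing. Hence $\rho\ge1$, $g\ge Kv$ and $S\ge K\rho$ for all $t>0$. If $\rho$ were bounded, then $v\to\infty$ as in Lemma C.1, and (4) would give $\Psi(\rho)\to-\infty$, a contradiction. Thus $\rho\to\infty$. By (5), also $g\to\infty$. □

*Proof of Theorem 4.2.* The calculation in Appendix B again preserves (1). Write $\alpha=s_f$ and $\beta=s_c$. Multiply $u,v,g$ by $\sqrt{\eta\kappa}$, which leaves $S$ unchanged, and use the time $\tau=\sqrt{\eta\kappa}\int\psi(M)\,dt$. With $R=\psi(m)/\psi(M)$, the flow becomes

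$$v'=\alpha,\quad u'=\alpha R,\quad \alpha'=v+nuR,\quad g'=K\beta,\quad \beta'=Kg.$$

Therefore $\alpha^2=1+v^2+nu^2$, $g=\sinh K\tau$ and $\beta=\cosh K\tau$. In this proof, put

$$E=\sqrt{\eta\kappa}\,(M-m)=\beta g-\alpha(u-v).$$

As in Lemma C.1, $u\ge v$.

We first check that $\tau\to\infty$. Otherwise $\beta g$ is bounded, and so is $u-v$, which decreases whenever it exceeds $\sup\beta g$. Then $v'=O(1+v)$, so $M$ is bounded. This makes $\dot\tau$ bounded below, a contradiction. It follows that $v\ge\tau\to\infty$.

If $H>K^2$, then $v'\ge\sqrt H\,v$, and $S\le\beta g/v^2=O(e^{2(K-\sqrt H)\tau})\to0$.

Now let $H\le K^2$. We have

$$E'=-(u-v)(v+nuR)+\alpha^2(1-R)+K(\beta^2+g^2).$$

Initially $E=0$ and $E'=K$. At any later zero of $E$, we have $R=1$ and $u-v=\beta g/\alpha$. Since $v+nu\le\sqrt H\,\alpha$, this gives $E'\ge(2K-\sqrt H)\beta g>0$. Hence $E\ge0$ always.

Next, $\beta^2+g^2\le1+2\beta g\le1+2E+2\alpha^2$, so

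$$E'\le\alpha^2(1-R+3K+2KE).$$

By (8), $R$ is exponentially large in $E$. Thus $E$ is bounded.

It follows that $u/v=1+S+o(1)$, and so $\alpha/v=A(S)+o(1)$ with $A(S)=\sqrt{1+n(1+S)^2}$. The quantity $Z=\beta g/v^2$ therefore satisfies

$$Z=(1+o(1))\,S\,A(S),\qquad (\log Z)'=2\big(K-A(S)\big)+o(1).$$

Both $A(S)$ and $S\,A(S)$ are strictly increasing. Let $S_0\ge0$ solve $A(S_0)=K$, and fix $\epsilon>0$. At late times, $(\log Z)'$ is below a negative constant when $Z\ge KS_0+\epsilon$. It is above a positive constant when $Z\le KS_0-\epsilon$. Hence $Z\to KS_0$, and $S\to S_0=\sqrt{(K^2-1)/n}-1$. □

*Proof of Theorem 4.3.* Equation (2) and the inequality $u\ge v$ still hold. Put $\Delta=v-G$. As long as $g\le G+nG/2$, integrating (2) gives

$$\Psi(\rho)\ge C\int_G^v(Hv'-g)\,dv'\ge\tfrac12Cn\Delta(G+\Delta).$$

Since $\Psi(\rho)\le2(1/\rho-1)$, we have $1/\rho\ge1+Cn\Delta(G+\Delta)/4$. Splitting the next integral at $\Delta=G$ gives

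$$g-G\le\int_0^\infty\frac{K\,d\Delta}{1+Cn\Delta(G+\Delta)/4}\le\frac{4K}{CnG}\Big(1+\log\big(1+\tfrac14CnG^2\big)\Big)<\frac{nG}2.$$

Thus $g$ never reaches $G+nG/2$, and $\rho\le1$. As in Lemma C.1, $v\to\infty$, so $S\to0$.

For $\eta=1$, we have $K/C\le2$ and $C\le K+1$. With $x=nG$, it therefore suffices that $x^2>16\big(1+\log(K+1)+\log(1+x^2)\big)$. This holds for $x\ge c_0\sqrt{\log(K+1)}$. □

# E Proofs for Prediction Consequences

*Proof of Corollary 5.1.* A recombined prefix has the same attention weights as a training prefix. Up to a common shift, its first-head logits are $a_fv$ at $y_1(f)$, $S\,a_fv$ at $y_1(c)$, and zero elsewhere. For $H\ge2$ we have $a_fv\to\infty$, so it suffices to compare $\lim S$ with one. The linear case now follows from Theorem 4.2.

For softmax attention, $F(1)=\sqrt K-(4H-3)$. If $F(1)>0$, then $S_\star>1$. If $F(1)\le0$, then $F'(1)=\sqrt K/2-4n<0$, so concavity gives $F<0$ on $(1,\infty)$. Hence $\lim S<1$ when $F(1)<0$, and $S_\star=1$ when $F(1)=0$. The finite-time claim follows from $S(t)>S_\star$.

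For $H=1$, Proposition 4.1 and its proof give $S\ge K>1$ and $ag\to\infty$. □

# F Proofs for Robustness

We show that a smoothed margin never decreases and that $P_\star$ is a strict local maximizer of the margin. Together, these facts trap nearby trajectories.

### F.1 Monotonicity and Local Optimality

Let $\gamma(P)$ be the smallest training margin at the state $P$.

**Lemma F.1** (after Lyu & Li, 2020)**.** *Let $\mathcal L=\sum_j\pi_j\ell_j$, where $\pi_j>0$ and the $\ell_j$ are cross-entropies of logits linear in $w$. Suppose $\dot w=-\nabla_w\mathcal L$ and $\dot{\mathcal L}\le-\|\dot w\|^2$. Put $\pi_0=\min_j\pi_j$ and $\Gamma=-\log(e^{\mathcal L/\pi_0}-1)$. Once $\Gamma>0$, the ratio $\Gamma/\|w\|$ is nondecreasing, and*

$$\gamma-O(1/\|w\|)\le\Gamma/\|w\|\le\gamma.$$

*Proof.* Let $x=\mathcal L/\pi_0<\log2$. Since $\ell_j\le x$, every margin is at least $\Gamma$. Conversely, $e^x-1\le2x=O(e^{-\gamma\|w\|})$. By linearity in $w$ and concavity of $1-e^{-x}$,

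$$\langle w,\dot w\rangle\ge\Gamma\sum_j\pi_j(1-e^{-\ell_j})\ge\Gamma\pi_0(1-e^{-x}).$$

Therefore

$$\dot\Gamma=\frac{-\dot{\mathcal L}}{\pi_0(1-e^{-x})}\ge\frac{\Gamma\|\dot w\|^2}{\langle w,\dot w\rangle}\ge\Gamma\,\frac d{dt}\log\|w\|.\qquad\square$$

**Lemma F.2.** *If $H\ge2$ and $H\ne H_\star(K)$, then $P_\star$ is a strict local maximizer of $\gamma$ among the symmetric states of Lemma 3.1. Under the target conditions of Theorem 6.1(ii), it is a strict local maximizer among all states.*

*Proof.* Rescale $P_\star$ to have unit margins. It suffices to show that it strictly locally minimizes $\|w\|^2$ subject to all margins being at least one.

We may assume that every readout has coordinate sum zero, since projecting onto this subspace preserves margins and lowers the norm. We also relax the problem by giving each sample its own attention ratio $\rho_i$ and its own copy $w_i$ of the full cue's readouts, with weight $1/\nu$. The relaxed problem separates over near cues.

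Fix a near cue $c$, write $\operatorname{avg}$ for the average over its samples, and divide all inner products by $\kappa$. Let $B_i=(b_{y_i^{(h)}})_{h\le H}=B+\xi_i$, where $B$ is the common first block. Then $\|B\|=1$, $\|\xi_i\|^2=n$ and $\operatorname{avg}\xi_i=0$. If sample $i$ has logits $B_i+\zeta_i$, the cost is

$$\|w_c\|^2+K\operatorname{avg}\|w_i\|^2,\qquad w_i=(1+\rho_i)(B_i+\zeta_i)-\rho_iw_c.$$

Feasibility means that each zero-sum block of $\zeta_i$ has its largest coordinate at the target $y$. Its inner product with $b_y$ is then at least a positive constant times its norm. At $P_\star$ we have $\zeta_i=0$, and every block of $w_i$ is a positive multiple of $b_y$. Near $P_\star$, the cost therefore grows at least linearly in $\|\zeta_i\|$, so we may set $\zeta_i=0$.

*Case $H>H_\star$.* Here $w_c=0$ and $\rho_i=0$. The derivative of the cost in each $\rho_i\ge0$ is positive. When all $\rho_i=0$, the cost is $KH+\|w_c\|^2$. This proves the claim.

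*Case $H<H_\star$.* Put $\sigma=nX_\star\rho_\star$. Since $F$ is strictly concave, (9) is strict, and $1/4<\sigma<1$. At $P_\star$,

$$w_c=(1+nX_\star)B,\qquad w_i=(1-\sigma)B+(1+\rho_\star)\xi_i,\qquad 1-\sigma=\frac{1+\rho_\star}{X_\star}.$$

These satisfy the stationarity conditions $w_c=K\rho_\star\operatorname{avg}w_i$ and $\langle w_i,B_i-w_c\rangle=0$.

Perturb $w_c$ by $x$ and $\rho_i$ by $r_i$. The quadratic part of the cost is

$$X_\star\|x\|^2+K\operatorname{avg}\big[nY_\star r_i^2-2r_i\langle\phi_i,x\rangle\big],\qquad \phi_i=(1-2\sigma)B+(1+2\rho_\star)\xi_i.$$

Minimizing over the $r_i$ leaves

$$X_\star\Big[\|x\|^2-\frac{(1-2\sigma)^2}{\sigma}\langle B,x\rangle^2-\frac{(1+2\rho_\star)^2}{\sigma}\operatorname{avg}\langle\xi_i,x\rangle^2\Big].$$

The two subtracted terms act on orthogonal subspaces. Since $1/4<\sigma<1$, we have $(1-2\sigma)^2<\sigma$. This settles symmetric perturbations, for which $x$ is parallel to $B$.

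Under pairwise equidistribution, $\operatorname{avg}\langle\xi_i,x\rangle^2\le\|x\|^2/(V-1)$. For $V\ge10$, we have $(1+2\rho_\star)^2/(V-1)<1/4<\sigma$. The quadratic form is then positive definite. □

### F.2 Proof of Theorem 6.1

*Trapping.* Choose a closed ball around $P_\star$ of radius at most $\varepsilon$ in which $P_\star$ is the only maximizer of $\gamma$. Let $\gamma_1\in(0,\gamma(P_\star))$ bound $\gamma$ on its boundary sphere. On the original trajectory, $\Gamma/\|w\|\to\gamma(P_\star)$. So at some time $T$ the state is inside the ball and $\Gamma/\|w\|>\gamma_1$. By Lemma F.1, any trajectory with these two properties at time $T$ never reaches the boundary.

*Case (ii).* Both properties persist under small perturbations, by continuous dependence on $[0,T]$.

For the prediction claim, note that the sum of the scores over each connected component of the cue co-occurrence graph is conserved. These sums and the training attention ratios determine all scores continuously. The scores therefore stay close to their unperturbed limits. Since $S_\star>1$, the wrong token keeps the larger logit.

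*Case (i).* By equidistribution, the added tokens keep zero readouts and share a score $s_o$. Let $a_o$ be their total attention. All margins are multiplied by $1-a_o$, so $P_\star$ remains a strict local maximizer among symmetric states.

We apply Lemma F.1 to the reduced flow. Its readout coordinates are $(v,\sqrt n\,u,g/\sqrt K)$, and its loss has two terms, with weights $1/\kappa$ and $n\lambda/\kappa$. The time $T$ is then independent of $K'$.

The equations for $u,v,g,s_f,s_c$ do not contain $K'$. They are smooth in $a_o\in[0,1]$ and reduce to the original equations at $a_o=0$. These variables are therefore bounded on $[0,T]$, uniformly in $K'$. The remaining equation is

$$\dot s_o=-\eta\kappa K'\,\frac{a_o}J\,\big(v\dot v+nu\dot u+g\dot g/K\big)\le0.$$

So the softmax denominator is bounded above on $[0,T]$, and $\dot v$ is bounded below. It follows that $\frac d{dt}e^{-s_o}\ge c_1K't$, and hence $a_o\le c_2/(1+K't^2)$, with positive constants independent of $K'$.

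As $K'\to\infty$, both $a_o(T)$ and $\int_0^Ta_o\,dt$ tend to zero. By Grönwall's inequality, the two trapping properties hold at time $T$ for all large $K'$. The reliance is a continuous function of the reduced state near $P_\star$, which gives the prediction claim. □
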